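\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\vx{{\bf x}} \def\vy{{\bf y}} \def\vv{{\bf v}} \def\vw{{\bf w}}
\def\vg{{\bf g}} \def\ve{{\bf e}} \def\bxi{\boldsymbol{\xi}}
\def\e{\varepsilon} \def\R{\mathbb{R}} \def\C{\mathbb{C}} \def\E{\mathbb{E}}
\def\calF{\mathcal{F}} \def\calE{\mathcal{E}} \def\calH{\mathcal{H}}

\title{On the Radial Condition in Distributed Stochastic Gradient Algorithms:\\ Sharp Network-Independent Growth Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies distributed annealing with step size of order $1/t$ and consensus weight of order $t^{-\tau}$, $0\le\tau<1$. Swenson, Sridhar and Poor control its iterates by requiring each local gradient to point outward far from the origin. We determine the cost of relaxing this to $\langle x,\nabla U_n\rangle\ge-\rho U_n-b$, where $0<\rho\le\infty$. For nonnegative objectives with Lipschitz gradients, the mean square of the iterates is $O(t^{(1-\tau)\rho/(2+\rho)})$, uniformly over connected undirected networks of bounded degree. Rings of $N$ agents attain every smaller exponent, with a Lipschitz constant and a dimension that depend on the exponent but not on $N$, when the initial points are of size $\sqrt{\log N}$ times the noise level or larger. In these examples the sum is strongly convex, and all local objectives satisfy the Polyak--\L ojasiewicz inequality with the same minimizer. Yet under coercivity alone ($\rho=\infty$) every agent's optimality gap can grow by a factor $N^{2-\e}$. For dissipative sums we also find the worst-case exponent of the recovery time.
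\end{abstract}

\section{Introduction}
We study a network of $N$ agents that jointly minimize
\[
U(x)=\sum_{n=1}^N U_n(x),
\]
where the smooth function $U_n:\R^d\to\R$ is known only to agent $n$ and need not be convex. In distributed annealing, an agent with neighbor set $\Omega_n$ runs
\begin{equation}\label{eq:update}
\vx_n(t+1)=\vx_n(t)-\beta_t\sum_{l\in\Omega_n}\big(\vx_n(t)-\vx_l(t)\big)-\alpha_t\big(\nabla U_n(\vx_n(t))+\bxi_n(t)\big)+\gamma_t\vw_n(t).
\end{equation}
Here $\bxi_n$ is gradient noise, $\vw_n$ is injected Gaussian noise, $\alpha_t=c_\alpha/t$ and $\beta_t=c_\beta/t^\tau$. This is a network version of the method of Gelfand and Mitter \cite{GM}. With $\tau=0$ and no noise it is decentralized gradient descent (DGD) \cite{NO}.

Convergence of \eqref{eq:update} to the global minima was proved in \cite{SKPM} under bounded gradient dissimilarity. Swenson, Sridhar and Poor \cite{SSP} replaced that hypothesis by one that each agent can check alone: $U_n$ is coercive and satisfies the \emph{radial condition}
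\begin{equation}\label{eq:radial}
\langle x,\nabla U_n(x)\rangle\ge0\quad\text{for }\|x\|\ge C_1 .
\end{equation}
The condition enters through their Lemma 2, which bounds the iterates by $t^{1/2+\e}$ almost surely. The proof of that lemma never uses the spectral gap $\lambda_2$ of the graph. This matters on large networks, because the consensus term dominates the gradients only after about $\lambda_2^{-1/(1-\tau)}$ steps. Until then, stability has to come from the local objectives.

We ask how far \eqref{eq:radial} can be weakened while keeping a network-independent bound. We measure its failure by a number $\rho$ such that $\langle x,\nabla U_n\rangle\ge-\rho U_n-b$, with $U_n\ge0$. The hypothesis of \cite{SSP} gives $\rho=0$, and coercivity alone corresponds to $\rho=\infty$. For Lipschitz gradients and a dissipative sum, Theorem \ref{thm:upper} shows that the mean square of the iterates can be amplified by at most a constant times
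\[
\lambda_2^{-\rho/(2+\rho)},
\]
and only logarithmically when $\rho=0$. It also bounds the disagreement between neighbors and the decay that follows the peak.

Our main result, Theorem \ref{thm:lower}, shows that none of these exponents can be improved for any $\rho>0$. Thus every positive $\rho$ permits polynomial overshoot. The examples are rings whose agents all have the same unique critical point and whose sum is strongly convex. The agents start at distinct points, at distance at least of order $\sqrt{\log N}$ times the noise level from the minimizer. The Lipschitz constant and the dimension depend on how closely the exponent is approached, but not on $N$. We do not determine the best exponent for a prescribed Lipschitz constant.

The closest earlier results concern DGD. With a small constant step, a penalized objective decreases along the iterates \cite{YLY,ZY}, which rules out this overshoot. For diminishing steps, Zeng and Yin \cite{ZY} assume that the gradients stay bounded along the iterates. Our examples show that coercivity does not supply such a bound uniformly in $N$. Network-independent bounds are known for strongly convex $U_n$ \cite{POP}, and these satisfy \eqref{eq:radial}. For nonconvex $U_n$ with a strongly convex sum, Choi and Kim \cite{CK} prove boundedness when the first step is below a multiple of the spectral gap, and the sharpness of such step restrictions is studied in \cite{CK,Choi}. Hong et al.\ \cite{HZZS} exhibit divergence when the local gradients are not Lipschitz. Li et al.\ \cite{LCMH} avoid network-dependent steps by changing the algorithm.

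We borrow several ideas. The penalized objective is from \cite{YLY}, and its use with a growing penalty is as in \cite{ZY,SMPK}. Combining it with the squared norm is a virial argument. That diffusion can destabilize stable local dynamics is known for reaction--diffusion systems \cite{MNY,Wein}, and spiral grooves that guide a gradient flow appear in \cite{AMA}. The new ingredient is a stable trajectory along which disagreement passes to ever slower Laplacian modes, so that the growing penalty keeps adding energy.

Section \ref{sec:main} states the assumptions and results. Section \ref{sec:upper} proves the upper bounds, and Section \ref{sec:lower} constructs the examples.

\section{Assumptions and Main Results}\label{sec:main}
Fix $K,\mu>0$, $b\ge0$ and $\rho\in[0,\infty]$. The first two assumptions concern the individual objectives.

\begin{assumption}\label{a:lip}
Each $U_n$ is $C^2$ with $K$-Lipschitz gradient, $U_n\ge0$, and $U_n(0)\le b$.
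\end{assumption}
\begin{assumption}\label{a:rho}
If $\rho<\infty$, then $\langle x,\nabla U_n(x)\rangle\ge-\rho U_n(x)-b$ for all $x$ and $n$.
\end{assumption}
A function with $K$-Lipschitz gradient that satisfies \eqref{eq:radial} has a minimizer in the ball of radius $C_1$. After its minimum is subtracted, it satisfies the inequalities above with $\rho=0$ and $b=2KC_1^2$. The next assumption, on the sum, follows for some $\mu$ and $b$ from Assumption 5 of \cite{SSP}.

\begin{assumption}\label{a:sum}
$\langle x,\nabla U(x)\rangle\ge N(\mu\|x\|^2-b)$ for all $x$.
\end{assumption}

The rest concern the process. We write $\vx_t,\bxi_t,\vw_t\in\R^{Nd}$ for the stacked vectors and $\calF_t$ for the $\sigma$-algebra generated by the noise before time $t$.

\begin{assumption}\label{a:graph}
The graph $G$ is undirected and connected. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.
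\end{assumption}
\begin{assumption}\label{a:noise}
$\E[\bxi_t|\calF_t]=0$ and $\E[\|\bxi_t\|^2|\calF_t]\le NB$. The vector $\vw_t$ is standard Gaussian and independent of $\calF_t$.
\end{assumption}
\begin{assumption}\label{a:weights}
For some $c_\alpha,c_\beta>0$, $c_\gamma\ge0$ and $\tau\in[0,1)$,
\[
\alpha_t=\frac{c_\alpha}{t},\qquad \beta_t=\frac{c_\beta}{t^{\tau}},\qquad \gamma_t=\frac{c_\gamma}{\sqrt{t\log\log t}} .
\]
The process starts from a deterministic point at a time $t_0\ge16$ with $\alpha_{t_0}K\le\frac12$ and $\beta_{t_0}\lambda_N\le\frac12$.
\end{assumption}
These are the weights of \cite{SSP}, with a wider range of $\tau$. Since $\lambda_N$ is at most twice the maximum degree, the conditions on $t_0$ require no knowledge of $\lambda_2$. We also write $L$ for $L\otimes I_d$, so that $\vx^TL\vx$ is the sum of $\|\vx_n-\vx_l\|^2$ over the edges.

\subsection{Main Growth Results}
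Let $\theta_\rho=\rho/(2+\rho)$, with $\theta_\infty=1$, and put
\[
D=b+B+dc_\gamma^2,\qquad \Delta=D+\frac{\|\vx_{t_0}\|^2}{N},\qquad t_G=\max\{t_0,\lceil\lambda_2^{-1/(1-\tau)}\rceil\}.
\]
Both theorems use a profile that rises until $t_G$ and then falls:
\[
\Gamma_{\theta,\mu}(t)=
\begin{cases}
t^{(1-\tau)\theta}, & t\le t_G,\\
t_G^{(1-\tau)\theta}\,(t_G/t)^{2c_\alpha\mu}, & t\ge t_G.
\end{cases}
\]
For small $\lambda_2$ its peak is of order $\lambda_2^{-\theta}$. On a ring this is of order $N^{2\theta}$.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{a:lip}--\ref{a:weights} hold with $\rho\in(0,\infty]$. There is a constant $C$, depending only on $K,\mu,\rho,c_\alpha,c_\beta,\tau,t_0$, such that for all $t\ge t_0$,
\[
\frac1N\E\|\vx_t\|^2\le C\big(D+\Delta\,\Gamma_{\theta_\rho,\mu}(t)\big),\qquad
\frac1N\E\,\vx_t^TL\vx_t\le C\Delta\,t^{-(1-\tau)(1-\theta_\rho)} .
\]
For $\rho=0$ the same bounds hold with $\Delta\log^2t$ in place of $\Delta$.
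\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $c_\alpha,c_\beta>0$ and $\tau\in[0,1)$, with $c_\beta\le\frac18$ if $\tau=0$. Fix $\rho\in(0,\infty]$, $0<\theta<\theta_\rho$ and $\mu'>\mu>0$. There are integers $d,m,t_0$ and constants $K,c,C>0$, depending only on these data, with the following property.

Let $N$ be a sufficiently large multiple of $m$, let $G$ be the ring on $N$ nodes, and let $\bxi_t=0$. For every $c_\gamma\ge0$ and every $R>0$ with $R\ge Cc_\gamma\sqrt{\log N}$, there are $C^\infty$ objectives on $\R^d$ and initial points with $\|\vx_n(t_0)\|\le CR$ such that:
\begin{enumerate}
\item[(i)] Assumptions \ref{a:lip}--\ref{a:weights} hold with $b=B=0$, and $U$ satisfies Assumptions 3--5 of \cite{SSP}.
\item[(ii)] $U_n(x)\ge c\|x\|^2$, $\|\nabla U_n(x)\|^2\ge c\,U_n(x)$ and $\nabla^2U(x)\succeq N\mu I$ for all $x$ and $n$. In particular, the origin is the only critical point of $U$ and of each $U_n$.
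\item[(iii)] With probability at least $1-1/N$,
\begin{align}
\min_n\|\vx_n(t)\|^2&\ge cR^2\,\Gamma_{\theta,\mu'}(t) &&\text{for all $t\ge t_0$ with }\Gamma_{\theta,\mu'}(t)\ge1,\label{eq:low1}\\
\frac1N\vx_t^TL\vx_t&\ge cR^2\,t^{-(1-\tau)(1-\theta)} &&\text{for all } t_0\le t\le c\,t_G.\label{eq:low2}
\end{align}
\end{enumerate}
\end{theorem}

In Theorem \ref{thm:lower} we have $\Delta=O(R^2)$, so the exponents in the two theorems meet as $\theta\uparrow\theta_\rho$ and $\mu'\downarrow\mu$. By (ii) and \eqref{eq:low1}, each optimality gap $U(\vx_n(t))$ grows by a factor at least of order $N^{2\theta}$. When $\rho=\infty$, any $\theta<1$ is allowed. No constant depends on $c_\gamma$, which may be zero or as large as the cooling condition of \cite{SSP} requires.

The theorems also determine how long the network needs to return to a bounded region.

\begin{corollary}\label{cor:time}
Fix $c_\alpha,c_\beta,\tau,\mu$ and $\rho\in(0,\infty]$ as in Theorem \ref{thm:lower}, and let
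\[
p_\rho=\frac1{1-\tau}+\frac{\theta_\rho}{2c_\alpha\mu}.
\]
Consider sequences of instances satisfying Assumptions \ref{a:lip}--\ref{a:weights} along which $K,t_0,D$ are fixed, $\lambda_2\to0$ and $\Delta\le\lambda_2^{-o(1)}$. If $p>p_\rho$, then $\sup_{t\ge\lambda_2^{-p}}\E\|\vx_t\|^2/N$ is bounded along every such sequence. If $0<p<p_\rho$, there is such a sequence along which, at time $\lceil\lambda_2^{-p}\rceil$, the distance from the global minimizer to the nearest agent tends to infinity in probability.
\end{corollary}
\begin{proof}
For $p>p_\rho$, $\Gamma_{\theta_\rho,\mu}(\lambda_2^{-p})$ is at most a constant times a positive power of $\lambda_2$, and Theorem \ref{thm:upper} applies. For $p<p_\rho$, choose $\theta$ and $\mu'$ with $p<1/(1-\tau)+\theta/(2c_\alpha\mu')$. Then apply \eqref{eq:low1} with $c_\gamma$ fixed and $R=C(1+c_\gamma)\sqrt{\log N}$.
\end{proof}

\section{Upper Bound Analysis}\label{sec:upper}
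Here we prove Theorem \ref{thm:upper}, with constants $C$ as in its statement. Put
\[
\kappa_t=\frac{\beta_t}{\alpha_t},\qquad \hat U(\vx)=\sum_nU_n(\vx_n),\qquad P_t(\vx)=\frac{\kappa_t}2\vx^TL\vx,\qquad \calE_t=\hat U+P_t .
\]
Then \eqref{eq:update} is a noisy gradient step on $\calE_t$, and the penalty weight $\kappa_t$ grows like $t^{1-\tau}$. Lemma \ref{lem:noise} separates off the noise, Lemma \ref{lem:rise} bounds the energy added by the penalty, and Lemma \ref{lem:fall} treats times after $t_G$. We use the standard bound $\|\nabla U_n\|^2\le2KU_n$ for nonnegative smooth functions. It gives $U_n(x)\le2b+K\|x\|^2$.

\begin{lemma}\label{lem:noise}
Let $\vv_{t_0}=0$ and $\vv_{t+1}=\big((1-\frac1t)I-\beta_tL\big)\vv_t+\gamma_t\vw_t-\alpha_t\bxi_t$. Then $\E\|\vv_t\|^2+\E P_t(\vv_t)\le CND$.
\end{lemma}
\begin{proof}
The matrix in the recursion has spectrum in $[0,1-1/t]$. By linearity we may treat the two noises separately.

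For the Gaussian part, the variance $s_t$ along a unit eigenvector of $L$ with eigenvalue $\lambda$ satisfies
\[
s_{t+1}\le(1-1/t-\beta_t\lambda)s_t+c_\gamma^2/t .
\]
Induction gives $s_t\le c_\gamma^2$ and $\lambda s_t\le c_\gamma^2/(t\beta_t)$. The second bound uses $(1-1/t)/t\le1/(t+1)$ and $\beta_{t+1}\le\beta_t$. Now sum over an eigenbasis.

The second moment $s'_t$ of the part driven by $\bxi$ satisfies $t^2s'_{t+1}\le(t-1)^2s'_t+c_\alpha^2NB$. Hence $s'_t\le c_\alpha^2NB/(t-1)$. This suffices because $\kappa_t\lambda_N\le1/(2\alpha_t)$.
\end{proof}

\begin{lemma}\label{lem:rise}
Let $\eta=(1-\tau)\theta_\rho/2$. For $t\ge t_0$,
\[
\E\|\vx_t\|^2+\E P_t(\vx_t)\le CN\Delta\,t^{2\eta},
\]
with $\log^2t$ in place of $t^{2\eta}$ if $\rho=0$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:noise} it is enough to bound $\vy_t=\vx_t-\vv_t$. This process satisfies
\[
\vy_{t+1}=\vy_t-\alpha_t(\vg_t+\ve_t),\qquad \vg_t=\nabla\calE_t(\vy_t),\qquad \ve_t=\nabla\hat U(\vx_t)-\nabla\hat U(\vy_t)-\vv_t/c_\alpha,
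\]
and $\E\|\ve_t\|^2\le CND$. The gradient of $\calE_t$ is $(1/\alpha_t)$-Lipschitz, and $1-\kappa_{t-1}/\kappa_t\le(1-\tau)/(t-1)$. The descent inequality therefore gives
\begin{equation}\label{eq:energy}
\calE_t(\vy_{t+1})\le\calE_{t-1}(\vy_t)+\frac{1-\tau}{t-1}P_t(\vy_t)-\frac{\alpha_t}2\|\vg_t\|^2+\frac{\alpha_t}2\|\ve_t\|^2 .
\end{equation}
If $\rho<\infty$, Assumption \ref{a:rho} gives $\langle\vy_t,\vg_t\rangle\ge(2+\rho)P_t(\vy_t)-\rho\calE_t(\vy_t)-Nb$. Thus
\begin{equation}\label{eq:virial}
\begin{split}
\tfrac12\|\vy_{t+1}\|^2\le{}&\tfrac12\|\vy_t\|^2-\alpha_t(2+\rho)P_t(\vy_t)+\alpha_t\rho\,\calE_t(\vy_t)\\
&+\alpha_t\big(Nb+\|\vy_t\|\|\ve_t\|\big)+\alpha_t^2\big(\|\vg_t\|^2+\|\ve_t\|^2\big).
\end{split}
\end{equation}
Define
\[
\Phi_t=\calE_{t-1}(\vy_t)+\frac a2\|\vy_t\|^2,\qquad a=\frac{1-\tau}{c_\alpha(2+\rho)},
\]
and add $a$ times \eqref{eq:virial} to \eqref{eq:energy}. The terms in $P_t$ cancel up to $CP_t(\vy_t)/t^2$. The coefficient of $\|\vg_t\|^2$ is nonpositive, since $a\alpha_t\le\frac12$. Using $P_t(\vy_t)\le\calE_t(\vy_t)\le(1+2/t)\Phi_t$, we get
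\begin{equation}\label{eq:phi}
\Phi_{t+1}\le\Big(1+\frac{2\eta}t+\frac C{t^2}\Big)\Phi_t+\frac Ct\Big(Nb+\|\ve_t\|^2+\sqrt{\Phi_t}\,\|\ve_t\|\Big).
\end{equation}
If $\rho=\infty$ we take $a=0$, and \eqref{eq:phi} follows from \eqref{eq:energy} alone.

Let $\phi_t=(\E\Phi_t+N\Delta)^{1/2}$. Then $\phi_{t_0}\le C\sqrt{N\Delta}$, and by \eqref{eq:phi} and the Cauchy--Schwarz inequality,
\[
\phi_{t+1}\le\Big(1+\frac\eta t+\frac C{t^2}\Big)\phi_t+\frac Ct\sqrt{N\Delta}.
\]
Hence $\phi_t\le C\sqrt{N\Delta}\,t^\eta\sum_{s\le t}s^{-1-\eta}$. This bounds $\E P_t(\vy_t)$, and also $\E\|\vy_t\|^2$ when $\rho<\infty$. For $\rho=\infty$, use
\[
\|\vy_{t+1}\|\le\|\vy_t\|+\alpha_t\big(\sqrt{2K\Phi_t}+\|\ve_t\|\big).
\]
The last term has $L^2$ norm at most $C\sqrt{N\Delta}\,t^{\eta-1}$, and summing completes the proof.
\end{proof}

\begin{lemma}\label{lem:fall}
For $t\ge t_G$, $\ \E\|\vx_t\|^2\le C(t_G/t)^{2c_\alpha\mu}\,\E\|\vx_{t_G}\|^2+CND$.
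\end{lemma}
\begin{proof}
Write $\vx=\mathbf 1\otimes\bar x+\vx^\perp$, where $\bar x$ is the average, and put $S=\|\vx\|+\sqrt{Nb}$. Assumption \ref{a:sum} at $\bar x$ and Assumption \ref{a:lip} give
\[
\|\nabla\hat U(\vx)\|\le CS,\qquad \langle\vx,\nabla\hat U(\vx)\rangle\ge\mu\|\vx\|^2-Nb-CS\|\vx^\perp\| .
\]
Since $2\beta_t^2\|L\vx\|^2\le\beta_t\vx^TL\vx$, it follows that
\[
\|\vx-\beta_tL\vx-\alpha_t\nabla\hat U(\vx)\|^2\le(1-2\mu\alpha_t)\|\vx\|^2+2\alpha_tNb-\beta_t\lambda_2\|\vx^\perp\|^2+C\alpha_tS\|\vx^\perp\|+C\alpha_t^2S^2 .
\]
The last three terms total at most $C\epsilon_tS^2$, where $\epsilon_t=\alpha_t^2/(\beta_t\lambda_2)\le Ct^{-1}(t_G/t)^{1-\tau}$. So for $t\ge t_G$,
\begin{equation}\label{eq:fall}
\E\|\vx_{t+1}\|^2\le(1-2\mu\alpha_t+C\epsilon_t)\,\E\|\vx_t\|^2+CN\big(b/t+d\gamma_t^2+B\alpha_t^2\big).
\end{equation}
Here $2\mu\alpha_t\le1$, because the assumptions force $\mu\le K$. The last term is at most $CND/t$, and $\sum_{t\ge t_G}\epsilon_t\le C$. Iterating proves the lemma.
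\end{proof}

Theorem \ref{thm:upper} follows from Lemmas \ref{lem:rise} and \ref{lem:fall}. When $b=0$, the last term of \eqref{eq:fall} is $o(1/t)$, so $\vx_t\to0$ in mean square. In particular, each example in Theorem \ref{thm:lower} does eventually converge to its global minimizer.

\section{Lower Bound Analysis}\label{sec:lower}
We now prove Theorem \ref{thm:lower}. Lemma \ref{lem:curve} gives curves along which the argument of Lemma \ref{lem:rise} is nearly tight. Lemma \ref{lem:obj} builds objectives that have the required gradients on these curves and are strongly convex near them. Lemma \ref{lem:track} shows that the noisy iterates follow the curves.

We may assume $\rho<\infty$, since otherwise we can use any finite $\rho$ with $\theta<\theta_\rho$. We may also assume $R=1$. The general case follows on replacing $U_n$ by $R^2U_n(\cdot/R)$ and multiplying the iterates and $c_\gamma$ by $R$. Put
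\[
q=\frac{1-\theta}2,\qquad \nu=\frac{1-\tau}{c_\alpha},\qquad r(u)=e^{\theta u/2}.
\]
The condition $\theta<\theta_\rho$ is equivalent to $\theta/q<\rho$. Fix $\rho_1\in(\theta/q,\rho)$. Fix also a smooth even function $\chi$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$.

Further parameters are chosen in the order $W,A,M,m,\delta,\delta_0,\e,\e_1,t_0$, and none depends on $N$. All estimates made before $m$ is chosen are uniform in $m\ge2$. Agents are indexed modulo $N$, and complex vector spaces are regarded as real Euclidean spaces.

\subsection{The Curves}
On the ring, $n\mapsto e^{2\pi ikn/N}$ is an eigenvector of $L$ with eigenvalue $4\sin^2(\pi k/N)$. Let $k_0>\dots>k_{j_*}=m+1$ be the integers of the form $1+3^lm$, $l\ge0$, that are at most $N/2$. Define $\ell_j$ by $e^{-\ell_j}=4\sin^2(\pi k_j/N)$.

Consecutive frequencies have ratio in $[2,3]$, so the corresponding sines have ratio in $[\sqrt2,3]$. Also $k_0>N/6$. Hence
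\[
\ell_0<0,\qquad \tfrac12\le\ell_{j+1}-\ell_j\le3 .
\]
For fixed $m$ we have $e^{\ell_{j_*}}\asymp1/\lambda_2$. Extend $(\ell_j)$ to all $j\in\mathbb Z$ with unit gaps, and put $k_j=1$ for the added indices. These only serve to define the curves on the whole real line.

For $A\ge2$ and a positive multiple $W$ of $3$, let
\[
\tilde\omega_j(u)=\chi\Big(\frac{u-\ell_j-4\log A}{W}-1\Big),\qquad \omega(u)=\frac{\tilde\omega(u)}{\|\tilde\omega(u)\|}.
\]
Call $j$ \emph{active} at $u$ if $0\le u-\ell_j-4\log A\le2W$. For other $j$, $\omega_j$ and its derivatives vanish at $u$. The active indices are consecutive and number at most $J=4W+1$, and at least $W/3$ of them have $\tilde\omega_j=1$. So every derivative of $\omega$ is uniformly bounded, and $\|\omega'\|\le\|\tilde\omega'\|/\|\tilde\omega\|\le4\|\chi'\|_\infty/W$. Fix $W$ so that
\begin{equation}\label{eq:slow}
\|\omega'\|^2\le q(1-q)/2 .
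\end{equation}

Let $\psi_{j,n}\in\C^J$ be $e^{2\pi ik_jn/N}$ times the standard basis vector of index $j\bmod J$. For fixed $n$ and $u$, these vectors are orthonormal as $j$ ranges over the active indices. Define
\[
p_n(u)=A\sum_j\omega_j(u)\,e^{-(u-\ell_j)/2}\psi_{j,n}
\]
and the following curves in $\C\times\C^J$:
\[
X_n(u)=r(u)\big(e^{i\theta u/A},\,p_n(u)\big),\qquad
F_n(u)=r(u)\Big(0,\ A\sum_j\omega_j(u)\,e^{(u-\ell_j)/2}\psi_{j,n}\Big).
\]
Agent $n$ will be near $X_n(u)$ when $\kappa_t=e^u$, and $-F_n(u)$ will be the force exerted by its neighbors. The gradient and the value that its objective must have there are
\[
g_n=-\nu X_n'-F_n,\qquad f(u)=\int_{-\infty}^u\langle g_n,X_n'\rangle .
\]
By orthonormality, $\|p_n\|$, $f$ and the inner products below do not depend on $n$.

\begin{lemma}\label{lem:curve}
For all large $A$, uniformly in $u,n,m,N$:
\begin{enumerate}
\item[(i)] $e^{-W}/A\le\|p_n\|\le1/A$, each derivative of $p_n$ is $O(1/A)$, and $p_{n+N/m}=e^{2\pi i/m}p_n$.
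\item[(ii)] $F_n(u)=e^u(LX(u))_n$ for $4\log A+2W\le u\le\ell_{j_*}$, where $X$ stacks the $X_n$.
\item[(iii)] $\langle g_n,X_n\rangle=-r^2(A^2+O(1))$, $\ f=r^2(qA^2/\theta+O(1))$, and $\langle g_n',X_n'\rangle\ge r^2$. Each derivative of the two $O(1)$ terms is also $O(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For active $j$ we have $A^2\le e^{(u-\ell_j)/2}\le A^2e^W$. Together with $k_j\equiv1\pmod m$, this gives (i). In the range of (ii), every active index lies in $\{0,\dots,j_*\}$, so $L$ multiplies its mode by $e^{-\ell_j}$. The first coordinate of $X_n$ does not depend on $n$, and (ii) follows.

For (iii), let $a(u)=Ae^{-qu}\omega(u)$. The coefficients of $\psi_{j,n}$ in $X_n$ and $F_n$ are $e^{\ell_j/2}a_j$ and $e^ue^{-\ell_j/2}a_j$. Since $\langle\omega,\omega'\rangle=0$,
\begin{align*}
\langle F_n,X_n\rangle&=e^u\|a\|^2=A^2r^2,\\
\langle F_n,X_n'\rangle&=e^u\langle a,a'\rangle=-qA^2r^2,\\
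\langle F_n',X_n'\rangle&=e^u\langle a+a',a'\rangle=A^2r^2\big(-q+q^2+\|\omega'\|^2\big)\le-\tfrac12q(1-q)A^2r^2,
\end{align*}
where the last step is \eqref{eq:slow}. The function $X_n/r$ and each of its derivatives are $O(1)$. So the term $-\nu X_n'$ in $g_n$ contributes to each inner product $r^2$ times a function that is $O(1)$ along with each derivative. Integration preserves this property, because
\[
r(u)^{-2}\int_{-\infty}^ur^2h=\int_0^\infty e^{-\theta s}h(u-s)\,ds .
\]
This proves (iii).
\end{proof}

\subsection{The Objectives}
Let $Q(x)=\mu'\|x\|^2/2$ on $\C\times\C^J$.

\begin{lemma}\label{lem:obj}
For suitable $A$ and $m$, there are $C^\infty$ functions $V_n$ on $\C\times\C^J$ and constants $C,c,c_0,\delta_0>0$, independent of $n$ and $N$, such that:
\begin{enumerate}
\item[(i)] $\sum_nV_n=NQ$, and $\|\nabla^kV_n(x)\|\le C\|x\|^{2-k}$ for $0\le k\le3$ and $x\ne0$.
\item[(ii)] $V_n(x)\ge c\|x\|^2$, $\ \|\nabla V_n(x)\|\ge c\|x\|$, and $\langle x,\nabla V_n(x)\rangle\ge-\rho_1V_n(x)$.
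\item[(iii)] For $u\ge0$, $\nabla V_n(X_n(u))=g_n(u)$, and $\nabla^2V_n\succeq c_0I$ on the closed ball of radius $\delta_0r(u)$ about $X_n(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: coordinates.} For $u\in\R$, $|s|<3A/2$ and $\zeta\in\C^J$ with $\|\zeta\|<1$, let
\[
\Psi_n(u,s,\zeta)=e^sr(u)\big(e^{i\theta u/A},\,p_n(u)+\zeta\big).
\]
If two such points have the same first coordinate, their values of $u$ differ by $2\pi Ak/\theta$ for an integer $k$. Their values of $s$ then differ by $\pi A|k|$, which forces $k=0$. Thus the first coordinate determines $(u,s)$, in the same way for all $n$. Locally, the inverse of $\Psi_n$ at $x=(z,z')$ is
\[
u=(A/\theta)\arg z,\qquad s=\log|z|-\theta u/2,\qquad \zeta=z'/|z|-p_n(u).
\]
So $\Psi_n$ is a diffeomorphism onto an open set on which $|z|\le\|x\|\le3|z|$. For $k\ge1$, the $k$th derivatives of its inverse are at most $C_{A,k}\|x\|^{-k}$. In these coordinates $\langle x,\nabla\rangle=\partial_s$ and
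\begin{equation}\label{eq:Q}
Q=\tfrac12\mu'e^{2s+\theta u}\big(1+\|p_n(u)+\zeta\|^2\big).
\end{equation}

\emph{Step 2: modifying $Q$ in a tube.} Let $\hat g_n$ be the $\C^J$ part of $g_n$, and define functions of $u$ by
\[
a_0=\log\frac f{Q(X_n)},\qquad a_1=\frac{\langle g_n,X_n\rangle}f-2,\qquad a_{2,n}=\frac{r\hat g_n}f-\frac{2p_n}{1+\|p_n\|^2}.
\]
By Lemma \ref{lem:curve},
\[
a_0=O(\log A),\qquad a_1=-2-\theta/q+O(A^{-2}),\qquad a_0',\,a_1'=O(A^{-2}).
\]
For fixed $A$, all three functions and each of their derivatives are uniformly bounded. For $M>0$ and $0<\delta\le1/A$, put
\[
H_n=\chi\Big(\frac{\min(u,0)}A\Big)\chi\Big(\frac{\|\zeta\|}\delta\Big)
\Big\{\chi\Big(\frac sA\Big)\big(a_0+\langle a_{2,n},\zeta\rangle+M\|\zeta\|^2\big)+a_1s\chi(s)+Ms^2\chi\Big(\frac s\delta\Big)\Big\}.
\]
This function is supported in the tube $T_n=\Psi_n(\{u\ge-A,\ |s|\le A,\ \|\zeta\|\le\delta\})$. The tube is closed, avoids the origin and lies inside the chart. So $H_n$ extends smoothly by zero. Let $\tilde V_n=Qe^{H_n}$.

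We require $\delta$ to be so small, given $A$ and $M$, that $\langle a_{2,n},\zeta\rangle+M\|\zeta\|^2$ and $Ms^2\chi(s/\delta)$ are at most $1/A$ in absolute value on $T_n$, along with their first derivatives in $u$ and $s$. Since $(s\chi(s))'\le1$ and $a_1<0$, we then have
\begin{equation}\label{eq:H}
|H_n|\le C\log A,\qquad |\partial_uH_n|\le\frac{C\log A}A,\qquad -2-\frac\theta q-\frac{C\log A}A\le\partial_sH_n\le C,
\end{equation}
with $C$ independent of $A,M,\delta$. By \eqref{eq:Q}, $\partial_s\log Q=2$ and $\partial_u\log Q=\theta+O(A^{-2})$ on $T_n$. Fix $A$ so large that $f\ge r^2$ and
\[
\partial_s\log\tilde V_n\ge-\rho_1,\qquad \partial_u\log\tilde V_n\ge\theta/2\qquad\text{on }T_n .
\]
We also have $\tilde V_n\ge A^{-C}Q$ and $\|\partial_u\Psi_n\|\le C\|x\|$. Hence $\tilde V_n$ satisfies the three inequalities of (ii) on $T_n$.

\emph{Step 3: derivatives on the curve.} Let $u\ge0$. All cutoffs equal $1$ near $(u,0,0)$, and at that point
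\[
\tilde V_n=f,\qquad \partial_u\tilde V_n=f'=\langle g_n,X_n'\rangle,\qquad \partial_s\tilde V_n=\langle g_n,X_n\rangle,\qquad \nabla_\zeta\tilde V_n=r\hat g_n .
\]
Therefore $\nabla\tilde V_n(X_n)=g_n$. Differentiating in $u$ shows that $\calH=\nabla^2\tilde V_n(X_n)$ satisfies $\calH X_n'=g_n'$.

Near the curve, $\tilde V_n$ is $\exp(M(s^2+\|\zeta\|^2))$ times a function that does not involve $M$ or $\delta$. So, as quadratic forms,
\[
\calH=\calH^0+2Mf\,(ds^2+\|d\zeta\|^2),\qquad\|\calH^0\|\le C_A,
\]
where $C_A$ denotes constants independent of $M,m,\delta$. Write an arbitrary vector as
\[
v=r^{-1}(v_uX_n'+v_sX_n)+(0,v_\zeta),\qquad v_\perp=(v_s^2+\|v_\zeta\|^2)^{1/2}.
\]
Then $ds(v)=v_s/r$, $d\zeta(v)=v_\zeta/r$ and $\|v\|\le C(|v_u|+v_\perp)$. By Lemma \ref{lem:curve}(iii),
\[
\langle v,\calH v\rangle\ge v_u^2-C_A\big(|v_u|v_\perp+v_\perp^2\big)+2Mv_\perp^2 .
\]
Fix $M$ so that the right side is at least $(v_u^2+v_\perp^2)/2$. Then $\calH\succeq2c_0I$ for some $c_0\in(0,\mu']$.

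\emph{Step 4: restoring the sum.} Let $h_n=\tilde V_n-Q$. By \eqref{eq:H}, $|h_n|+|\langle x,\nabla h_n\rangle|\le C_AQ$. Fix an integer $m\ge2C_A+2$. Then fix $\delta$ as in Step 2 and with
\[
2\delta<|1-e^{2\pi i/m}|\,e^{-W}/A .
\]
By Step 1 and Lemma \ref{lem:curve}(i), the tubes $T_{n+lN/m}$, $0\le l<m$, are pairwise disjoint. Define
\[
V_n=Q+h_n-\frac1{m-1}\sum_{l=1}^{m-1}h_{n+lN/m}.
\]
Then $\sum_nV_n=NQ$. Each derivative of $H_n$ in $(u,s,\zeta)$ is uniformly bounded, so Step 1 gives the bounds in (i).

On a neighborhood of $T_n$ we have $V_n=\tilde V_n$. Outside $T_n$ we have $V_n\ge Q/2$ and $\langle x,\nabla V_n\rangle\ge3Q/2$. This proves (ii). Finally, (iii) follows for all small $\delta_0$ from Step 3, the bound on $\nabla^3V_n$, and $\|X_n\|\ge r$.
\end{proof}

We take $\delta_0\le e^{-W}/(4A)$. We also add one real coordinate $y$, which will store the overshoot after the agents leave their curves. Let $d=2J+3$, write $x=(\tilde x,y)$, and define
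\[
\bar V_n(x)=V_n(\tilde x)+\tfrac12\mu'y^2,\qquad \varphi(x)=y\big(\sqrt{1+\|x\|^2}-1\big),\qquad U_n=\bar V_n-\e\varphi .
\]
Identify $X_n$ with $(X_n,0)$ and $g_n$ with $(g_n,0)$. Then $\bar V_n$ inherits (ii) and (iii) of Lemma \ref{lem:obj}. Choose $K$ with $\|\nabla^2\bar V_n\|\le K-1$. Direct differentiation gives
\begin{equation}\label{eq:varphi}
\varphi(0)=0,\qquad\nabla\varphi(0)=0,\qquad\|\nabla^2\varphi\|\le3,\qquad\partial_y\varphi\ge\sqrt{1+\|x\|^2}-1 .
\end{equation}
It follows that for small $\e$ the gradient of $U_n$ is $K$-Lipschitz, $c\|x\|^2\le U_n\le K\|x\|^2/2$, $\|\nabla U_n\|\ge c\|x\|$, and
\[
\langle x,\nabla U_n\rangle+\rho U_n\ge(\rho-\rho_1)\bar V_n-C\e\|x\|^2\ge0 .
\]
Moreover $\|\nabla^2U/N-\mu'I\|\le3\e$, so $\nabla^2U\succeq N\mu I$ for small $\e$.

Thus $\min U=0$, the Laplacian of $U$ is bounded, the Gibbs measures of $U$ converge to the point mass at $0$, and $\|\nabla U/N-\mu'x\|\le3\e\|x\|$. For small $\e$, the last bound makes the angle between $\nabla U(x)$ and $x$ as small as \cite{SSP} requires in dimension $d$. These facts give Assumptions 3--5 of \cite{SSP}. With $t_0$ large enough for Assumption \ref{a:weights}, parts (i) and (ii) of Theorem \ref{thm:lower} are proved.

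\subsection{The Iterates}
Put $u_t=\log\kappa_t$ and $r_t=r(u_t)=\kappa_t^{\theta/2}$. Take $t_0$ so large that also $\beta_{t_0}\le\frac18$ and $u_{t_0}\ge4\log A+2W$. Start from $\vx_n(t_0)=X_n(u_{t_0})$.

Let $t_1$ be the last time with $u_t\le\ell_{j_*}$, and let $t_2$ be the last time with $\Gamma_{\theta,\mu'}(t)\ge1$. For large $N$ we have $t_1\asymp t_G$ and $2t_0\le t_1\le t_2\le N^C$.

The matrix $\Pi_t=(1-\mu'\alpha_t)I-\beta_tL$ is symmetric, with nonnegative entries and row sums $1-\mu'\alpha_t$. In this section let $\vv_{t_0}=0$ and $\vv_{t+1}=\Pi_t\vv_t+\gamma_t\vw_t$. By induction, the centered Gaussian vector $\vv_t$ has covariance at most $c_\gamma^2I/(\mu'c_\alpha)$. For $\e_1>0$, the event
\begin{equation}\label{eq:event}
\|\vv_n(t)\|\le\e_1\quad\text{for all $n$ and all }t_0\le t\le t_2
\end{equation}
therefore fails with probability at most $2Ndt_2\exp\big(-\e_1^2\mu'c_\alpha/(2dc_\gamma^2)\big)$, read as $0$ if $c_\gamma=0$. This is at most $1/N$ when the constant in the hypothesis $Cc_\gamma\sqrt{\log N}\le1$ is large enough in terms of $\e_1$.

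\begin{lemma}\label{lem:track}
If $\e$, $\e_1$ and $1/t_0$ are below a positive constant independent of $N$, then on the event \eqref{eq:event},
\[
\|\vx_n(t)-X_n(u_t)\|\le2\delta_0r_t\qquad\text{for all $n$ and all }t_0\le t\le t_1 .
\]
\end{lemma}
\begin{proof}
Let $\ve_n(t)=\vx_n(t)-\vv_n(t)-X_n(u_t)$, and take $\e_1\le\delta_0$. Since $r_t\ge1$, it suffices to show $\max_n\|\ve_n(t)\|\le\delta_0r_t$. This holds at $t_0$. Suppose it holds at some $t<t_1$.

We have $u_{t+1}-u_t=\nu\alpha_t+O(t^{-2})$ and $\nu X_n'=-F_n-g_n$. Lemmas \ref{lem:curve}(ii) and \ref{lem:obj}(iii) then give
\[
X_n(u_{t+1})=X_n-\beta_t(LX)_n-\alpha_t\nabla\bar V_n(X_n)+O(r_t/t^2),
\]
where the right side is evaluated at $u_t$. Subtracting this and the recursion for $\vv$ from \eqref{eq:update} yields
\[
\ve_n(t+1)=\big((1-2\beta_t)I-\alpha_t\calH_{n,t}\big)\ve_n(t)+\beta_t\big(\ve_{n-1}(t)+\ve_{n+1}(t)\big)+\alpha_t\mathbf d_{n,t}.
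\]
Here $\calH_{n,t}$ is the average of $\nabla^2\bar V_n$ over the segment from $X_n$ to $X_n+\ve_n(t)$, and
\[
\mathbf d_{n,t}=\nabla\bar V_n(\vx_n-\vv_n)-\nabla\bar V_n(\vx_n)+\mu'\vv_n+\e\nabla\varphi(\vx_n)+O(r_t/t).
\]
By the induction hypothesis, $c_0I\preceq\calH_{n,t}\preceq KI$ and $\|\mathbf d_{n,t}\|\le C(\e_1+\e+1/t_0)r_t$. The latter is at most $c_0\delta_0r_t$ when $\e_1$, $\e$ and $1/t_0$ are small. Since $2\beta_t+\alpha_tK\le1$, the matrix multiplying $\ve_n(t)$ has norm at most $1-2\beta_t-\alpha_tc_0$. Hence
\[
\|\ve_n(t+1)\|\le(1-\alpha_tc_0)\delta_0r_t+\alpha_tc_0\delta_0r_t\le\delta_0r_{t+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(iii)]
We work on the event \eqref{eq:event}. First let $t\le t_1$. Since $2\delta_0\le\|p_n\|/2\le\frac12$, Lemma \ref{lem:track} gives $\|\vx_n(t)\|\ge r_t/2$. This proves \eqref{eq:low1} in this range.

Project $\vx_t$ onto the eigenspaces of $L$ with eigenvalue at least $1/\kappa_t$. These contain all active modes, so the projection of $X(u_t)$ has norm $\sqrt N\,r_t\|p_n\|$. By Lemma \ref{lem:track}, the projection of $\vx_t$ has at least half that norm. Therefore
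\[
\vx_t^TL\vx_t\ge\frac{Nr_t^2\|p_n\|^2}{4\kappa_t}\ge cN\kappa_t^{\theta-1},
\]
which is \eqref{eq:low2}.

For later times, let $Y_t$ be the minimum over $n$ of the last coordinate of $\vx_n(t)-\vv_n(t)$. Then $Y_{t_0}=0$. Since $\partial_yU_n=\mu'y-\e\partial_y\varphi$ everywhere and $\Pi_t$ has nonnegative entries,
\[
Y_{t+1}\ge(1-\mu'\alpha_t)Y_t+\e\alpha_t\min_n\partial_y\varphi(\vx_n(t)).
\]
By \eqref{eq:varphi} the last term is always nonnegative. For $t\le t_1$ it is at least $\e\alpha_tr_t/10$, because $\sqrt{1+s^2}-1\ge s/5$ for $s\ge\frac12$. Iterating over $t_1/2\le t<t_1$ gives $Y_{t_1}\ge c\,\e\,r_{t_1}$. Consequently, for all $t\ge t_1$,
\[
Y_t\ge c\,\e\,r_{t_1}(t_1/t)^{c_\alpha\mu'}\ge c_1\,\Gamma_{\theta,\mu'}(t)^{1/2},
\]
where $c_1>0$ does not depend on $\e_1$, $t_0$ or $N$. We may thus choose $\e_1\le c_1/2$. For $t_1\le t\le t_2$ we obtain
\[
\|\vx_n(t)\|\ge Y_t-\e_1\ge\tfrac12c_1\,\Gamma_{\theta,\mu'}(t)^{1/2},
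\]
which completes the proof of \eqref{eq:low1}.
\end{proof}

\end{document}
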